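# Controllers of Polylogarithmic Order for Single-Loop Multidisk $H_\infty$ Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

One controller is to stabilize $N$ plants and meet an $H_\infty$ specification on each. It is known that its order cannot be bounded in terms of the plant orders alone. We show that, for strictly proper loops with one control input and one measurement, very high order is needed only if every solution is extremely fragile. Let the plants have order at most $n$, and scale their polynomial data to size one. If a controller of any order meets the specifications with stability margin $\rho$ against perturbations of these data, then a controller of order
$$\varepsilon^{-4}\Big(2+n+\log\frac1{\rho\varepsilon}\Big)^{C}$$
meets the specifications and keeps the margin, both up to a factor $1+\varepsilon$. The exponent $C$ depends only on $N$ and on the dimensions of the performance channels. Order $c\log(1/\rho)$ can be necessary. The single-loop assumption cannot be dropped: for certain fixed numbers of loops, plants and states, order $\rho^{-c}$ can be necessary.

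**Keywords:** $H_\infty$ synthesis, multidisk problems, simultaneous stabilization, strong stabilization, controller order, fragility.

## 1 Introduction

A feedback law usually has to serve several models and specifications at once. Apkarian and Noll [2] treat this as a multidisk problem, in which the largest of $N$ closed-loop $H_\infty$ norms is minimized over the controllers stabilizing $N$ given plants. Their formulation includes simultaneous design and design with a stable controller. An extra channel with a small weight $\rho$, equal to $10^{-7}$ in their experiment, keeps the controller away from instability. Their algorithm, like that of [9], works at a controller order chosen in advance. For one plant and one channel, the plant order is always enough [7]. We ask what replaces this rule in the multidisk problem.

If all channels belong to one plant, the Youla parametrization makes the problem convex. Finite-dimensional approximations then converge [10], although the optimum may be irrational [13]. For different plants this convexity is lost.

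Stabilization by a stable controller and stabilization of two plants are well understood [19, 17]. For three plants no rational test exists [3], and the problem leads to hard questions of function theory [6]. Certain families can be treated by analytic interpolation [4]. Concerning the order, Smith and Sondergeld [15] showed that the order of a stable stabilizing controller is not bounded by any function of the plant order. Toker [16] recovered a bound under separation assumptions on poles and zeros, and showed that this fails for the simultaneous strong stabilization of two plants.

A bound must therefore involve a further quantity, and $\rho$ is the natural candidate. Dilating a given controller and truncating its Taylor series gives an order of about $1/(\rho\varepsilon)$. This is exponential in the number of digits of $\rho$. We know of no published general bound for three or more plants that avoids such growth.

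Theorem 2.1 gives a bound that is polynomial in the number of digits, for any fixed number of single-loop plants with channels of fixed dimensions. As a consequence, if such plants can be stabilized simultaneously only at order $k$ or more, then every common stabilizer, of whatever order, has margin at most $\exp(2+n-k^{c})$ for data of size one. Theorem 5.3 shows that no such law holds for general multivariable plants.

The proof selects a good controller by adding a small Dirichlet integral to the multidisk objective. The optimality conditions, which are of the kind used in [2, 5], supply an analytic multiplier. The main step is an inequality for such multipliers, Proposition 4.4, which uses a curvature comparison in the spirit of Ahlfors [1]. It forces the characteristic functions of the selected controller to vary slowly on a logarithmic scale, and this permits rational approximation of low degree.

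Section 2 states the main result. Section 3 studies the regularized program, and Section 4 derives the order estimate. Section 5 contains consequences and lower bounds.

**Notation**

$\mathbb D$ is the open unit disk and $\mathbb T=\{e^{\mathrm i\theta}\}$ is its boundary. A function is *real* if $X(\bar z)=\overline{X(z)}$. For vectors, $|a|$ is the Euclidean norm and $a\cdot b=\sum a_jb_j$. The Laplacian is $\nabla^2$, and hyperbolic metrics have curvature $-1$. Standard facts on Hardy spaces $H^p$ are taken from [8]. Unless stated otherwise, the positive constants $C,c$ and those in $O(\cdot)$ depend only on $N$ and the channel dimensions. They may change from line to line.

## 2 Multidisk synthesis with a stability margin

Consider real plants
$$P^i=\begin{bmatrix}P^i_{11}&P^i_{12}\\P^i_{21}&P^i_{22}\end{bmatrix},\qquad i=1,\dots,N,$$
with state matrices $A^i$ of size $n^i\le n$, where $n\ge1$. Except in Section 5.3, each $P^i_{22}$ is scalar and strictly proper. The performance channels
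$$T^i(K)=P^i_{11}+P^i_{12}K(1-P^i_{22}K)^{-1}P^i_{21}$$
may be matrix valued.

We use the variable $z=(s-1)/(s+1)$, so that the unstable region is $\overline{\mathbb D}$. Put $d^i=\det(sI-A^i)/(s+1)^{n^i}$. Then $d^i$, and its product with any minor of $P^i$, are polynomials in $z$ of degree at most $n$.

Write $K=X_2/X_1$, where $X=(X_1,X_2)^T$ is real, rational, and has no poles or zeros in $\overline{\mathbb D}$. With the polynomial row
$$a^i=(d^i,\,-d^iP^i_{22}),$$
$K$ stabilizes $P^i$ if and only if $a^iX$ has no zero in $\overline{\mathbb D}$. At $z=1$ this condition makes $K$ proper. Each entry of $T^i(K)$ has the form $bX/a^iX$, where the polynomial row $b$ consists of the corresponding entries of $d^iP^i_{11}$ and $d^i(P^i_{12}P^i_{21}-P^i_{11}P^i_{22})$. Let $\Gamma$ bound all rows $a^i$ and $b$ on $\overline{\mathbb D}$.

For a simultaneously stabilizing $K$ define
$$W^i(K)=\frac{X}{a^iX},\qquad m(K)=\Big(\max_i\|W^i(K)\|_\infty\Big)^{-1}.$$
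The *margin* $m(K)$ is the size of the smallest complex perturbation of a row $a^i$ that destroys stability. It is at least the smallest normalized coprime factor margin times $\min_i\min_{\mathbb T}|a^i|$. Our multidisk objective is
$$\gamma_\rho(K)=\max_{i}\max\big\{\|T^i(K)\|_\infty,\ \rho\|W^i(K)\|_\infty\big\}.$$

**Theorem 2.1** *Let $\rho>0$, $0<\varepsilon\le1$ and*
$$\ell=2+n+\log\frac{\Gamma}{\rho\varepsilon}.$$
*Suppose that a controller $K$ of any order stabilizes the single-loop plants $P^1,\dots,P^N$ and satisfies $\gamma_\rho(K)\le1$. Then a real controller $K'$ of order at most $\varepsilon^{-4}\ell^C$ stabilizes these plants and satisfies $\gamma_\rho(K')\le1+\varepsilon$. Here $C$ depends only on $N$ and the dimensions of the $T^i$.*

*Moreover, $K'=Y_2/Y_1$ for a real polynomial vector $Y$ of degree at most $\varepsilon^{-4}\ell^C$ with $\exp(-\varepsilon^{-4}\ell^C)\le|Y|\le1$ on $\overline{\mathbb D}$.*

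The hypothesis implies $\rho\le\Gamma$. Thus $\ell\ge3$, and constant factors can be absorbed into $\ell^C$.

**Example 1.** *Simultaneous stabilization.* Take $P^i_{11}=P^i_{12}=P^i_{21}=0$. The hypothesis then says only that $m(K)\ge\rho$. ■

**Example 2.** *Stable controllers.* As in [2], add a static plant with $P_{22}=0$ and $T(K)=\rho K$. Then $K'$ is stable and $\|K'\|_\infty\le(1+\varepsilon)/\rho$. ■

**Example 3.** *Optimal design.* If $\gamma_\rho(K)=\gamma$, divide $\rho$ and the performance outputs by $\gamma$. The theorem gives $\gamma_\rho(K')\le(1+\varepsilon)\gamma$, with $\Gamma$ replaced by $\Gamma\max(1,\gamma)$ in $\ell$. It therefore bounds the order needed to approach the infimum over all orders. ■

## 3 A regularized multidisk program

### 3.1 Preparation of the data

Multiplying all rows and $\rho$ by a common factor does not change $\gamma_\rho$. We may thus assume $\Gamma=1$, so that $\rho\le\|a^1\|_\infty\le1$.

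For every entry $bX/a^iX$ of $T^i$ or $\rho W^i$, introduce the additional row $2a^i-b$. List the plant rows and the additional rows as $a_0,\dots,a_J$, with $a_0=a^1$, and put $\chi_j=a_jX$. Every entry of every channel now equals $2-\chi_j/\chi_k$ for a fixed pair of indices.

For $\chi\in\mathbb C^{J+1}$, let $\Phi(\chi)$ be the largest spectral norm of the $2N$ matrices formed in this way. Set $\Phi=\infty$ if a denominator vanishes.

**Lemma 3.1** *Let $z\in\overline{\mathbb D}$ and $X\in\mathbb C^2$. Suppose $|\chi_j-a_j(z)X|\le\rho|X|/20$ for all $j$, and $\Phi(\chi)\le3/2$. Then*
$$\rho|X|/4\le|\chi_j|\le4|X|\qquad\text{for all }j.$$
*If also $|\chi_j'/\chi_j-1|\le\delta\le1/2$ for all $j$, then $\Phi(\chi')\le\Phi(\chi)+C\delta$.*

**Proof:** Let $a_k=a^i$ be a plant row. The column corresponding to $\rho W^i$ is $(\rho X+e)/\chi_k$ with $|e|\le\rho|X|/4$. Hence $|\chi_k|\ge\rho|X|/2$. For each additional row of this plant, $1/2\le|\chi_j/\chi_k|\le7/2$. This gives the lower bound and the last assertion. The upper bound follows from $|a_j|\le3$. ■

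Write $\Delta_{jk}=\det(a_j;a_k)$.

**Lemma 3.2** *Let $\beta=c\rho\varepsilon$. The rows can be changed by at most $\beta$ on $\overline{\mathbb D}$, remaining real of degree at most $n$, so that the following hold.*

1. *$\|\Delta_{0j}\|_\infty\ge e^{-C\ell}$ for $j\ge1$.*
2. *No $\Delta_{jk}\not\equiv0$ has a zero within distance $e^{-C\ell}$ of $\mathbb T$.*

**Proof:** One component of $a_0$ has norm at least $\rho/2$. Adding $\beta/2$ to the other component of $a_j$ changes $\Delta_{0j}$ by a polynomial of norm at least $\beta\rho/4$. So either before or after this change, $\|\Delta_{0j}\|_\infty\ge\beta\rho/8$.

Next replace all $a_j(z)$ by $a_j(Rz)$, where $1\le R\le1+e^{-C\ell}$. For large $C$ this moves the rows by at most $\beta/2$, and it does not decrease $\|\Delta_{0j}\|_\infty$. The nonzero determinants have $O(n)$ zeros in total, so $R$ can be chosen at distance $ce^{-C\ell}/n$ from all their moduli. ■

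From now on $a_j$ denotes the perturbed rows and $\chi_j=a_jX$. We take the constant in $\beta$ so small that Lemma 3.1 applies to them, and that passing between the two sets of rows increases a value $\Phi\le3/2$ by at most $\varepsilon/16$.

### 3.2 Existence and regularity

For holomorphic $X:\mathbb D\to\mathbb C^2$ put $t(X)=\sup_{\mathbb D}\Phi(\chi(z))$. Let $\mathcal X$ be the set of real $X$ with $\chi_0\equiv1$ and $t(X)\le3/2$. For $X\in\mathcal X$, Lemma 3.1 gives
$$\tfrac14\le|X|\le\tfrac4\rho,\qquad \tfrac{\rho}{16}\le|\chi_j|\le\tfrac{16}\rho. \tag{1}$$
We may therefore define
$$f=(\log\chi_1,\dots,\log\chi_J),\qquad E(X)=\iint_{\mathbb D}|f'|^2\,dA,$$
and $|\operatorname{Re}f|\le C\ell$. With $\tau=c\varepsilon/\ell$, consider the program
$$\underset{X\in\mathcal X}{\text{minimize}}\quad t(X)+\tau\log\big(1+E(X)\big). \tag{2}$$

**Proposition 3.3** *For small $c$, program (2) has a solution $X$. It satisfies $t(X)\le1+\varepsilon/4$ and $f',X'\in H^2$.*

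**Proof:** For $X\in\mathcal X$ and small $\delta>0$, put $z_\delta=(1-\delta)z$ and $X_\delta(z)=X(z_\delta)/\big(a_0(z)X(z_\delta)\big)$. We have
$$a_j(z)X(z_\delta)=\chi_j(z_\delta)\big(1+o_j(z)\big),\qquad o_j=\frac{(a_j(z)-a_j(z_\delta))X(z_\delta)}{\chi_j(z_\delta)}.$$
Bernstein's inequality gives $|o_j|\le Cn\delta/\rho$. Hence $t(X_\delta)\le t(X)+Cn\delta/\rho$.

The given controller yields an element of $\mathcal X$ with $t\le1+\varepsilon/16$. Dilate it with $\delta=c\varepsilon\rho/n$. The result has $t\le1+\varepsilon/8$, and $E\le e^{C\ell}$ by (1) and Cauchy's estimates. So the value of (2) is at most $1+\varepsilon/4$. It is attained, since $\mathcal X$ is compact under locally uniform convergence and $t,E$ are lower semicontinuous.

Let $X$ be a minimizer. In the rest of this proof, constants may depend on all the data. The two entries of $\rho W^1$ express $X$ in terms of $\chi$ through a polynomial matrix that is invertible on $\overline{\mathbb D}$. Thus $X'$ is square integrable on $\mathbb D$, and $\|o_j'\|_{L^2(\mathbb D)}=O(\delta)$. It follows that
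$$E(X_\delta)\le\iint_{|z|<1-\delta}|f'|^2\,dA+O(\delta).$$
Minimality gives $E(X)\le E(X_\delta)+O(\delta)$. Therefore the integral of $|f'|^2$ over $1-\delta<|z|<1$ is $O(\delta)$. Circular means increase with the radius, so $f'\in H^2$, and then $X'\in H^2$. ■

We fix this minimizer. Both $X$ and $f$ are continuous on $\overline{\mathbb D}$ and absolutely continuous on $\mathbb T$.

### 3.3 Optimality conditions

We need a variant of the theorem that nonnegative $H^{1/2}$ functions are constant [14].

**Lemma 3.4** *Let $g\in H^{2/3}$ with $g(0)=0$. If $g=g_0+e$ on $\mathbb T$, where $g_0\ge0$ and $e\in L^1$, then $g\in H^1$.*

**Proof:** The function $\psi(w)=|\operatorname{Im}\sqrt w|$ is subharmonic and satisfies $|\psi(w)-\psi(w')|\le|w-w'|/\sqrt{|w'|}$. For $R>0$,
$$\psi(g_0-R)\le\sqrt R-\frac{\min(g_0,R)}{2\sqrt R}.$$
Since $g\in H^{2/3}$, the mean of $\psi(g-R)$ over $\mathbb T$ is at least $\psi(-R)=\sqrt R$. Hence
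$$\int\min(g_0,R)\,d\theta\le2\int|e|\,\frac{\sqrt R}{\sqrt{|R-g_0|}}\,d\theta$$
for almost every $R$. Averaging over $R\in[R_0,2R_0]$ gives $\int\min(g_0,R_0)\le8\int|e|$. Thus $g\in L^1(\mathbb T)$, and Smirnov's theorem gives $g\in H^1$. ■

Let $v$ be the polynomial column with $av=\det(a_0;a)$ for every row $a$. Put
$$F_j=\Delta_{0j}/\chi_j\quad(j=1,\dots,J),\qquad\lambda=\frac{\tau}{1+E(X)}.$$

**Proposition 3.5** *There are $p\in L^1(\mathbb T;\mathbb C^J)$ and $G\in H^1$ with $Gf'\in H^1$ such that, almost everywhere on $\mathbb T$, the number $p\cdot zf'$ is real and*
$$G=p\cdot F,\qquad p\cdot zf'\ge\lambda|f'|^2.$$
*Moreover, $\int|p|\,d\theta\le C+\lambda\int|f'|\,d\theta$.*

**Proof:** Write $\Phi=\max_h\operatorname{Re}h(f)$. Here $h$ runs through the compact family of entire functions obtained by multiplying a channel matrix on both sides by unit vectors. We have $|\nabla h|\le C$ where $\Phi\le3/2$. Let $\mathcal Y$ be the compact set of active pairs $(z,h)$ with $z\in\mathbb T$.

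For a polynomial $w$, the variation $X+swv$ preserves $\chi_0$ and adds $\log(1+swF_j)$ to $f_j$. The right derivative of the objective at $s=0$ is
$$\max_{(z,h)\in\mathcal Y}\operatorname{Re}\Big[w(z)\,\nabla h(f(z))\cdot F(z)+\lambda\int_{\mathbb T}w\;\overline{zf'}\cdot F\,d\theta\Big].$$
It is nonnegative for real $w$. It is also convex in $w$ and invariant under $w(z)\mapsto\overline{w(\bar z)}$, so it is nonnegative for all $w$.

By the Hahn–Banach theorem, some probability measure on $\mathcal Y$ annihilates the real part of the bracket for every $w$. Using both $w$ and $\mathrm iw$, it annihilates the bracket itself. Multiply this measure by $\nabla h$ and project it to $\mathbb T$. Let $p_0$ be the density of the absolutely continuous part, so that $\int|p_0|\le C$, and put $p=p_0+\lambda\overline{zf'}$. The F. and M. Riesz theorem shows that $p\cdot F$ is the boundary function of some $G\in H^1$.

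If $(z,h)$ is active, then $\operatorname{Re}h(f)$ attains its maximum over $\overline{\mathbb D}$ at $z$. Wherever $f'$ has a nontangential limit, this forces $\nabla h\cdot zf'$ to be real and nonnegative. Hence $p_0\cdot zf'\ge0$ almost everywhere.

It remains to prove $Gf'\in H^1$. Since $\det(X,v)=a_0X=1$, we have $X'=\omega v-(a_0'X)X$ with $\omega=\det(X,X')\in H^2$. So $f'-\omega F$ is bounded. The function $zG\omega\in H^{2/3}$ therefore differs on $\mathbb T$ from $p\cdot zf'\ge0$ by an integrable function. Lemma 3.4 gives $G\omega\in H^1$, and hence $Gf'\in H^1$. ■

## 4 The order estimate

### 4.1 A uniform frequency scale

The zeros of the $\Delta_{jk}$ may be exponentially close to $\mathbb T$. We introduce a coordinate in which they are far away.

**Lemma 4.1** *There is a real Blaschke product $\Theta$ of degree $d\le C\ell^2$, with $\Theta(0)=0$ and $\|\Theta'\|_\infty\le e^{C\ell}$, such that the collar*
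$$\mathcal N=\{e^{-1/4}<|\Theta|<e^{1/4}\}$$
*contains no critical point of $\Theta$ and no zero of any $\Delta_{jk}\not\equiv0$.*

**Proof:** Take $0$, the zeros of the nonzero $\Delta_{jk}$ in $\mathbb D$, and the reflections of their other zeros. Join these points to $0$ by segments, which have hyperbolic length $O(\ell)$. Add points along the segments at unit spacing, symmetrically under conjugation. Let $\Theta$ have the resulting zeros. The bounds on $d$ and $\Theta'$ follow from Lemma 3.2.

By Walsh's theorem [18], the critical points of $\Theta$ in $\mathbb D$ lie in the hyperbolic convex hull of its zeros. This hull is a union of triangles with one vertex at $0$ and two sides on our segments. Every point of a hyperbolic triangle is within distance $\log(1+\sqrt2)<1$ of the union of any two sides. So every critical point in $\mathbb D$ is within distance $2$ of a zero, and there $|\Theta|\le\tanh1<e^{-1/4}$. Reflection handles the exterior. ■

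Thus $\Theta$ is an unbranched covering from $\mathcal N$ to an annulus. The collar is connected, because the preimage of the unit circle is $\mathbb T$. For a large parameter $M$, the coordinate
$$\zeta=x+\mathrm iy=-\mathrm iM\log\Theta$$
maps $\mathcal N$ conformally onto the cylinder $|y|<M/4$ of period $L=2\pi Md$. The circle $\mathbb T$ is $y=0$, and $y>0$ lies in $\mathbb D$. A dot denotes $d/d\zeta$. Integrals in $x$ are over one period.

For $|y|\le M/8$ and $z_*\notin\mathcal N$, Koebe's theorem gives $|\dot z|\le32|z-z_*|/M$. Let $e$ be a product of at most three factors $\Delta_{jk}^{\pm1}$. Summing over its zeros and poles, and using Cauchy's estimate, we obtain
$$|\dot e|+|\ddot e|\le\sigma|e|\quad\text{for }|y|\le2,\qquad\sigma:=Cn/M. \tag{3}$$
We assume that $\sigma$ is below a small constant. Its value will be fixed in Proposition 4.4, and until then no constant depends on it.

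### 4.2 Speed in logarithmic coordinates

For $1\le j,k\le J$ put $u_j=1/F_j$. The linear relation between $a_0,a_j,a_k$, together with $\chi_0=1$, gives
$$e_{jk}:=u_j-u_k=\frac{\Delta_{jk}}{\Delta_{0j}\Delta_{0k}}. \tag{4}$$
These differences do not depend on the controller, and they satisfy (3). This is the essential use of the single-loop assumption. For $0\le y\le2$ define
$$V_j=\frac{\dot u_j}{u_j},\quad S=|V|,\quad r=\frac1{|F|},\quad\mu_j=\frac{|F_j|^2}{|F|^2},\quad\kappa=\sum_j\mu_j\dot u_j,\quad\hat S=\sqrt{S^2+\sigma}.$$
We call $S$ the speed. The vector $\kappa F$ is the orthogonal projection of $V$ onto $\mathbb CF$.

Lemma 3.2, (1), (3) and $\sigma L\le\ell^C$ give
$$\big|\log|\Delta_{0j}|\big|\le\ell^C\ \ (|y|\le2),\qquad|\log r|\le\ell^C\ \ (0\le y\le2). \tag{5}$$
For $0<y\le1$, the function $\log|u_j|$ has oscillation $O(\ell)$ on the disk of radius $y$ about $\zeta$. Hence
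$$S\le C\ell/y,\qquad|\dot V|\le C\ell/y^2. \tag{6}$$

**Lemma 4.2** *For $0<y<2$,*
$$\dot f=V+O(\sigma)=\kappa F+O(\sigma),\qquad|\kappa|\le rS\le|\kappa|+C\sigma r,\qquad|\bar\partial\kappa|\le C\sigma rS, \tag{7}$$
$$\nabla^2\log r\ge-2S^2,\qquad\nabla^2\log(r\hat S)\ge-C\sqrt\sigma\,(1+S^2). \tag{8}$$
*The first two relations in (7) also hold almost everywhere on $y=0$.*

**Proof:** At the given point choose $k$ with $|u_k|$ minimal. Then $|e_{jk}|\le2|u_j|$. By (3), both $\dot u_j-\dot u_k$ and $\ddot u_j-\ddot u_k$ are $O(\sigma|u_j|)$. Since $\dot F_j=-V_jF_j$,
$$V=\dot u_kF+O(\sigma),\qquad\dot V=\ddot u_kF+\dot u_k\dot F+O(\sigma(1+S)). \tag{9}$$
Together with $\dot f_j=V_j+\dot\Delta_{0j}/\Delta_{0j}$, this proves the first two relations in (7), which pass to boundary values. The third follows from
$$\bar\partial\kappa=\sum_j(\bar\partial\mu_j)(\dot u_j-\dot u_k),\qquad|\bar\partial\mu_j|\le2S\mu_j,\qquad\mu_j|u_j|\le r.$$

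A nonvanishing holomorphic vector $B$ satisfies $\nabla^2\log|B|=2\alpha(B)^2$, where $\alpha(B)=\min_{\nu\in\mathbb C}|\dot B-\nu B|/|B|$. Put $\alpha=\alpha(F)$ and $\hat\alpha=\alpha\big((V,\sqrt\sigma)\big)$. Clearly $\alpha\le S$, which is the first inequality in (8).

The minimizing $\nu$ for $\hat\alpha$ satisfies $|\dot V-\nu V|\le\hat\alpha\hat S$ and $\sqrt\sigma|\nu|\le\hat\alpha\hat S$. Project $\dot V-\nu V$ onto $F^\perp$ and use (9):
$$|\dot u_k|\,|F|\,\alpha\le(1+C\sqrt\sigma)\hat\alpha\hat S+C\sigma(1+S).$$
Also $|\dot u_k||F|\ge\hat S-C\sqrt\sigma$. Dividing by $\hat S\ge\max(S,\sqrt\sigma)$ gives $\alpha\le(1+C\sqrt\sigma)\hat\alpha+C\sqrt\sigma$. Hence $\hat\alpha^2-\alpha^2\ge-C\sqrt\sigma(1+S^2)$, which is the second inequality. ■

The next lemma is the source of the logarithmic dependence on $\rho$. If the speed were of order $1/y$ over polynomially many scales, some $\chi_j$ would violate (1). We regard all functions as periodic on a strip in the upper half-plane.

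**Lemma 4.3** *There is $R=\ell^C$ such that, whenever $0<y_0\le1/(4R)$, the hyperbolic ball $\mathcal B$ of radius $\log R$ about $\zeta_0=x_0+\mathrm iy_0$ contains a point where $yS\le1/24$.*

**Proof:** On $\mathcal B$ we have $y_0/R\le y\le Ry_0\le1/4$ and $|x-x_0|\le Ry_0$. Suppose that $yS>1/24$ throughout $\mathcal B$. Choose $k$ with $|u_k(\zeta_0)|$ minimal, and put
$$\xi=\log\frac{u_k}{u_k(\zeta_0)},\qquad w_j=\frac{e_{kj}(\zeta_0)}{u_k(\zeta_0)},$$
with $\xi(\zeta_0)=0$. Then $|1-w_j|\ge1$. On $\mathcal B$ we have $|\operatorname{Re}\xi|<\Lambda$, where $\Lambda=C\ell$ does not depend on $R$. We shall reach a point of $\mathcal B$ where $\xi=-\Lambda$.

*Step 1.* Let $\mathcal U=\{\xi\in\mathbb C:|1-w_je^{-\xi}|\ge1/2\text{ for all }j\}$. By (3) and (4), $u_j/u_k=1-w_je^{-\xi}(1+O(\sigma))$ on $\mathcal B$. Where $\xi\in\mathcal U$, we therefore have $|u_j|\ge|u_k|/4$ for all $j$, and so $S\le C|\dot\xi|+C\sigma$. Thus
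$$y|\dot\xi|\ge c_1\quad\text{at all points of }\mathcal B\text{ where }\xi\in\mathcal U. \tag{10}$$

*Step 2.* For $s\ge0$, the set $\mathcal U$ contains the closed disk about $-s$ of radius
$$\delta(s)=\tfrac1{10}\min\Big\{\Lambda,\ \min_{w_j\ne0}\big(1+\big|s+\log|w_j|\big|\big)\Big\}.$$
Indeed, $|1-w_je^s|\ge1$ for $s\ge0$. If $|1-w_je^{-\xi}|<1/2$, then $|e^{s+\xi}-1|>1/3$, so $|s+\xi|>1/4$. Comparing moduli also gives $|s+\xi|\ge|s+\log|w_j||-\log2$. Together these imply $|s+\xi|>\delta(s)$.

*Step 3.* Let $\zeta_1$ be within distance $\frac12\log R$ of $\zeta_0$, with $\xi(\zeta_1)=-s$. We claim that
$$y|\dot\xi|\ge\delta(s)/2\quad\text{at }\zeta_1. \tag{11}$$
Let $Z$ be the local inverse of $\xi$ with $Z(-s)=\zeta_1$. Let $\delta'\le\delta(s)$ be maximal such that $Z$ extends to the open disk of radius $\delta'$ about $-s$ with values in $\mathcal B$.

By (10), $Z$ is $c_1^{-1}$-Lipschitz from the Euclidean to the hyperbolic metric. By the Schwarz–Pick lemma, points at distance at least $1$ from the boundary circle are mapped within distance $\log(2\Lambda)$ of $\zeta_1$. The whole image therefore lies within distance $\log(2\Lambda)+1/c_1$ of $\zeta_1$. This is less than $\frac12\log R$ when $R=\ell^C$ with $C$ large.

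So $Z$ extends continuously to the closed disk with values in $\mathcal B$. By (10) it continues holomorphically across the boundary. Hence $\delta'=\delta(s)$, and Schwarz–Pick at the center gives (11).

*Step 4.* Starting at $\zeta_0$, follow the path $d\zeta/ds=-1/\dot\xi$, along which $\xi=-s$. While it stays within distance $\frac12\log R$ of $\zeta_0$, its hyperbolic speed is at most $2/\delta(s)$. For $R=\ell^C$ with $C$ large,
$$\int_0^\Lambda\frac{2\,ds}{\delta(s)}\le20+40J\log(1+\Lambda)<\tfrac12\log R.$$
The path therefore continues to $s=\Lambda$, a contradiction. ■

### 4.3 An inequality for analytic multipliers

For $G\in H^1$ put $\tilde G=G\dot z/(\mathrm iz)$ and $g=|\tilde G|\,r$. On $y=0$ we have $\tilde G\,dx=G\,d\theta$. The inequality $|\tilde G\kappa|\le gS$ is trivial. The point of the following result is the gain $\eta$.

**Proposition 4.4** *One can fix $\sigma\ge\ell^{-C}$ and $\eta\ge\ell^{-C}$ such that every $G\in H^1$ with $Gf'\in H^1$ satisfies, on $y=0$,*
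$$\Big|\int\tilde G\kappa\,dx\Big|\le(1-\eta)\int gS\,dx+\ell^C\int g\,dx. \tag{12}$$

**Proof:** Assume $G\not\equiv0$. Put $\eta=c_2R^{-6}\ell^{-2}$, with $c_2$ determined in Step 3. Fix $\sigma=c\eta^2\ell^{-4}$, so that $M,L\le\ell^C$. A height $H\le1$ will be chosen in Step 2. Put $y_0=H/(4R)$ and $y_*=y_0/R$.

*Step 1: a subharmonic majorant.* Let $\varphi=C\sqrt\sigma(|\operatorname{Re}f|^2+y^2)$. Its Laplacian is $2C\sqrt\sigma(|\dot f|^2+1)$. By (7) and (8), $\varphi+\log(g\hat S)$ is subharmonic on $0<y<2$ for large $C$. Our choice of $\sigma$ gives $1\le e^\varphi\le1+\eta$. Define
$$\Psi=e^\varphi g\,\max\Big\{\hat S,\ \frac1{2(y+y_*)}\Big\}.$$
Near a point where the second term attains the maximum, (8) gives
$$\nabla^2\log\frac r{y+y_*}\ge\frac1{(y+y_*)^2}-2S^2>0.$$
Thus $\log\Psi$ is locally either the first subharmonic function or the maximum of two subharmonic functions. So $\log\Psi$ is subharmonic.

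*Step 2: its means grow slowly.* Put $I(y)=\int\Psi(x+\mathrm iy)\,dx$. The nontangential maximal functions of $G$ and $Gf'$ are integrable. Hence $\Psi$ and $\tilde G\kappa$ converge in $L^1(dx)$ as $y\downarrow0$. By Hardy's convexity theorem, $\log I$ is convex on $[0,1]$.

On $y=1$, Lemma 4.1 gives $1-|z|\ge(1-e^{-1/M})/\|\Theta'\|_\infty\ge e^{-C\ell}$. There we have $|G|\le e^{C\ell}\|G\|_{H^1}$. With (5) and (6) this yields
$$I(1)\le e^{\ell^C}\int g(x)\,dx\le2e^{\ell^C}I(0),$$
uniformly in $y_*\le1$. Taking $H=\eta\ell^{-C}$ with $C$ large, we get $I(y)\le(1+\eta)I(0)$ for $0\le y\le H$.

Let $\hat\Psi\ge\Psi$ be the harmonic function on $0<y<H$ with the boundary values of $\Psi$. Its integral in $x$ is affine in $y$. This integral is therefore at most $(1+\eta)I(0)$ at every height, and at least $I(0)/2$ at height $y_0$.

*Step 3: slow points create a deficit.* For each $x_0$, Lemma 4.3 supplies a point $\zeta_1$ with $y_*\le y_1\le H/4$, $|x_1-x_0|\le H/4$ and $y_1S(\zeta_1)\le1/24$. By (6), on a disk of radius $cy_*/\ell$ about $\zeta_1$,
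$$S\le\frac1{12y_1}\le\frac1{4(y+y_*)}.$$
On this disk $gS\le\Psi/2\le\hat\Psi/2$. Harnack's inequality $|\nabla\log\hat\Psi|\le2/y$, valid for $y\le H/2$, shows that $\hat\Psi\ge cR^{-2}\hat\Psi(x_0+\mathrm iy_0)$ there. Since $gS\le\hat\Psi$ everywhere,
$$\int_0^H\!\!\int_{|x-x_0|<H}(\hat\Psi-gS)\,dx\,dy\ge cH^2R^{-6}\ell^{-2}\,\hat\Psi(x_0+\mathrm iy_0).$$
The constant $c$ does not depend on $\sigma$ or $H$. Integrate in $x_0$ and divide by $2H^2$. For small $c_2$ we obtain
$$\frac1H\int_0^H\!\!\int gS\,dx\,dy\le(1+\eta)I(0)-5\eta I(0). \tag{13}$$

*Step 4: return to the boundary.* By (7), $|\bar\partial(\tilde G\kappa)|\le C\sigma\Psi$. By Stokes' theorem, $\int\tilde G\kappa\,dx$ varies by at most $C\sigma I(0)\le\eta I(0)$ over $0\le y\le H$. Average over $y$ and use $|\tilde G\kappa|\le gS$ and (13). On $y=0$ this gives
$$\Big|\int\tilde G\kappa\,dx\Big|\le(1-3\eta)I(0).$$
Finally, $I(0)\le(1+\eta)\int g\,(S+1/y_*)\,dx$ and $1/y_*\le\ell^C$. This proves (12). ■

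**Corollary 4.5** *On $y=0$, the solution of (2) satisfies $\|S\|_{L^2(dx)}\le\ell^C/\varepsilon$.*

**Proof:** Take $p$ and $G$ from Proposition 3.5, and put $\tilde p=p\,d\theta/dx$. The function $q=-\mathrm i\,\tilde p\cdot\dot f$ is real, and $q\ge\lambda|\dot f|^2$. Since $\tilde G=\tilde p\cdot F$, (7) gives
$$g\le|\tilde p|,\qquad\tilde G\kappa=\mathrm iq+O(|\tilde p|),\qquad gS\le q+C|\tilde p|.$$
In particular, $q$ is integrable. Substituting in (12) yields $\eta\int q\le\ell^C\int|\tilde p|$. Hence
$$\lambda\|\dot f\|_2^2\le\ell^C\big(1+\lambda\|\dot f\|_1\big).$$
Now $1/\lambda=(1+E)/\tau$ and $E=\sum_j\int_{\mathbb T}\operatorname{Re}f_j\,d\operatorname{Im}f_j\le C\ell\|\dot f\|_1$. Also $\|\dot f\|_1\le\sqrt L\,\|\dot f\|_2$. Thus $\|\dot f\|_2^2\le\ell^C\varepsilon^{-1}(1+\|\dot f\|_2)$, and the claim follows from (7). ■

### 4.4 Rational approximation

**Proof of Theorem 2.1:** Put $A=1+\|S\|_{L^2(dx)}$. By Corollary 4.5 and (5), we can choose $h=\varepsilon^4\ell^{-C}$ such that
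$$A\sqrt h\le c\varepsilon,\qquad hL\le1,\qquad h\sup_x|\log r(x)|\le1,$$
with $c$ as small as needed. We first modify $X$ so that it becomes holomorphic on the Jordan domain $\Omega=\mathbb D\cup\{-h<y\le0\}$.

*Step 1: a holomorphic weight.* Let $U$ be holomorphic and zero-free on $\Omega$, with $|U|=r(x)$ on $y=-h$. Since $|d\log r/dx|\le S$, we have $|\log r(x)-\log r(x_0)|\le A|x-x_0|^{1/2}$. The maximum principle on $-h<y<1$ gives
$$\big|\log|U(\zeta)|-\log r(x_0)\big|\le\sqrt2A\operatorname{Re}\sqrt{y+h-\mathrm i(x-x_0)}+2(y+h)\sup|\log r|.$$
Taking $x_0=x$ shows that $cr(x)\le|U|\le Cr(x)$ for $-h<y\le0$.

*Step 2: an almost holomorphic extension.* The vector $X^{(j)}=X-u_jv$ solves $a_0X^{(j)}=1$, $a_jX^{(j)}=0$. It is therefore rational and holomorphic on $\mathcal N$. By (5) it is bounded by $e^{\ell^C}$ for $|y|\le2$. Extend $X$ continuously to $\Omega$ by
$$\tilde X(\zeta)=\sum_j\mu_j(x)\big[X^{(j)}(\zeta)+u_j(x)v(\zeta)\big],\qquad-h<y\le0.$$
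Since $X^{(j)}-X^{(k)}=-e_{jk}v$ and $\sum\mu_j'=0$, we have $\bar\partial\tilde X=\psi v$ in this layer, where for any $k$
$$2\psi=\kappa(x)+\sum_j\mu_j'(x)\big[e_{jk}(x)-e_{jk}(\zeta)\big].$$
Choose $k$ with $|u_k(x)|$ minimal. Then (3), $|\mu_j'|\le4S\mu_j$ and $\mu_j|u_j|\le r$ give $|\psi|\le Cr(x)S(x)$.

*Step 3: correction.* Define
$$w(z)=\frac{U(z)}\pi\iint_{-h<y'<0}\frac{\psi(\zeta')}{U(\zeta')}\,\frac{\dot z(\zeta')}{z-z(\zeta')}\,dA(\zeta').$$
By the Cauchy–Pompeiu formula, $\hat X=\tilde X-wv$ is holomorphic on $\Omega$. Koebe's theorem gives $|z(\zeta)-z(\zeta')|\ge\frac14|\dot z(\zeta')|\min(1,|\zeta-\zeta'|)$, with distance measured on the cylinder. Cauchy–Schwarz in $x'$ then gives, for $-h<y\le0$,
$$|w|\le Cr(x)A\int_{-h}^0\Big(\frac\pi{|y-y'|}+L\Big)^{1/2}dy'\le CA\sqrt h\,r(x).$$
In particular, $|\hat X|\le e^{\ell^C}$ in the layer.

In $\mathbb D$ the function $w$ is holomorphic. It is continuous up to $\mathbb T$, because $\tilde X-\hat X$ is continuous and $v\ne0$. We have $|wF_j|\le c\varepsilon$ on $\mathbb T$, hence on $\overline{\mathbb D}$. There $a_0\hat X=1$ and $a_j\hat X=\chi_j(1-wF_j)$. Averaging $\hat X(z)$ with $\overline{\hat X(\bar z)}$ preserves these bounds, so we may take $\hat X$ real. Lemma 3.1 gives $t(\hat X)\le1+\varepsilon/3$.

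*Step 4: interpolation.* For an integer $k$, define the Hermite interpolant
$$Y(z)=\frac1{2\pi\mathrm i}\oint_{y=-h/2}\hat X(z')\Big(1-\frac{\Theta(z)^k}{\Theta(z')^k}\Big)\frac{dz'}{z'-z}.$$
It is real and rational, with the denominator of $\Theta^k$ and a numerator of degree at most $kd$. On the contour $|\Theta|=e^{h/(2M)}$. For $z\in\overline{\mathbb D}$, Koebe's theorem gives $\oint|dz'|/|z'-z|\le8L/h$. Hence
$$|Y-\hat X|\le e^{\ell^C}e^{-kh/(2M)}\quad\text{on }\overline{\mathbb D}.$$
For $k=\lceil\ell^C/h\rceil$ this is at most $c\varepsilon\rho$. By (1) and Lemma 3.1, no $a_jY$ vanishes on $\overline{\mathbb D}$, and $t(Y)\le1+\varepsilon/2$.

Returning to the unperturbed rows creates no zeros and costs at most $\varepsilon/16$. So $K'=Y_2/Y_1$ stabilizes all the plants and satisfies $\gamma_\rho(K')\le1+\varepsilon$. Its order is at most $kd\le\varepsilon^{-4}\ell^C$.

Finally, $c\le|Y|\le C/\rho$ on $\overline{\mathbb D}$, and the modulus of the denominator lies between $e^{-C\ell kd}$ and $2^{kd}$. Clearing the denominator and rescaling proves the last assertion. ■

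## 5 Applications and lower bounds

### 5.1 Order and fragility

**Corollary 5.1** *Fix $N$, and consider single-loop plants as in Section 2. There is $C=C(N)$ for which the following hold.*

1. *If margin $\rho$ is achievable, then margin $\rho/2$ is achievable at order $(2+n+\log(\Gamma/\rho))^C$.*
2. *If no controller of order less than $k$ stabilizes all the plants, then every simultaneously stabilizing $K$ satisfies $m(K)\le\Gamma\exp(2+n-k^{1/C})$.*
3. *If the plant data are rational and margin $2^{-B}$ is achievable, then simultaneous stabilizability has a certificate that can be checked in time polynomial in $B$ and the length of the data.*

**Proof:** The first two statements follow from Theorem 2.1 for Example 1 with $\varepsilon=1$. The polynomial vector $Y$ of the theorem satisfies $|a^iY|\ge\frac\rho2e^{-\ell^C}$ on $\overline{\mathbb D}$. Its coefficients can therefore be rounded to $\ell^{C'}$ bits without creating a zero. The rounded vector is the certificate, and the Routh–Hurwitz test checks it. ■

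### 5.2 The logarithm is needed

The following example is a quantitative form of the phenomenon found in [15].

**Proposition 5.2** *For all small $\rho$, there are two single-loop plants of order at most three, with $\Gamma\le C$, for which margin $\rho$ is achievable and every common stabilizer has order at least $c\log(1/\rho)$.*

**Proof:** Let $q=(1-2z)(1-z)$ and $0<\delta<1$. Take $a^1=(1,0)$ and $a^2=(1-(1-\delta)q,\ zq)$. The equation $a^2(1,K)^T=\delta^{q}$ defines an entire function $K$. The maximum principle on $|z|\le2$ gives $|K|\le C\delta^{-15}$. A Taylor polynomial of $K$ therefore has margin at least $\rho:=c\delta^{21}$.

For a common stabilizer of order $k$, the ratio $a^2X/a^1X$ has degree at most $k+3$ and no zeros or poles in $\overline{\mathbb D}$. It equals $\delta$ at $0$ and $1$ at $1/2$. Each factor $1-z/z_*$ with $|z_*|>1$ has modulus between $1/2$ and $3/2$ at $z=1/2$. Hence $1/\delta\le3^{k+3}$. ■

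### 5.3 Several loops

**Theorem 5.3** *There are fixed integers $N,m_2,n$ and a constant $c>0$ with the following property. For every small $\rho$ there are $N$ stable plants of order at most $n$, with $m_2$ controls, $m_2$ measurements, strictly proper $P^i_{22}$, scalar performance channels and state-space data bounded by $1/\rho$, such that:*

1. *Some simultaneously stabilizing $K$ satisfies, for all $i$,*
$$\|T^i(K)\|_\infty\le1,\qquad\rho\,\Big\|\begin{bmatrix}I\\K\end{bmatrix}(I-P^i_{22}K)^{-1}\Big\|_\infty\le1.$$
2. *Every simultaneously stabilizing $K$ with $\max_i\|T^i(K)\|_\infty\le2$ has order at least $\rho^{-c}$.*

The proof forces the controller to describe an almost isometric map into a compact hyperbolic curve. The curve is encoded by affine equations, using Jouanolou's device [11]. We need two classical results.

- *Corona theorem* [8, Ch. VIII]. If $Q:\mathbb D\to\mathbb C^3$ is holomorphic and $\delta\le|Q|\le1$, then $B\cdot Q=1$ has a holomorphic solution with $|B|\le C\delta^{-4}$.
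- *Landau's theorem* [12]. If $\omega:\mathbb D\to\mathbb D$ is holomorphic, $\omega(0)=0$ and $|\omega'(0)|=\alpha>0$, then $\omega$ maps the disk of radius $r_0=\alpha/(1+\sqrt{1-\alpha^2})$ univalently onto a set containing the disk of radius $r_0^2$.

**Proof:** *Step 1: the equations.* Let $\Pi(Q)=Q_1^4+Q_2^4-Q_3^4$. The projective curve $\mathcal C=\{\Pi=0\}$ is smooth of genus three and is canonically embedded. It has real points, so it has a real universal covering $\mathbb D\to\mathcal C$. Pulling back its three coordinate differentials gives a real holomorphic vector $Y$ such that $[Y]$ is this covering. The positive function $(1-|z|^2)|Y(z)|$ is invariant under deck transformations, so it lies between two positive constants.

Let $h$ be small and $\varrho=1-h$. For unknowns $A,B\in\mathbb C^3$ consider
$$\Pi(Q)=0,\qquad B\cdot Q=1,\qquad\text{where }Q=Y(0)+\varrho Y'(0)z+z^2A. \tag{14}$$
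Introduce auxiliary unknowns that evaluate these expressions step by step. We obtain a fixed number $m_2$ of unknowns $k_a$. Each equation is either affine, with bounded polynomial coefficients of degree at most two, or has the form $k_ak_b=k_e$ with distinct indices.

One solution has $Q(z)=Y(\varrho z)$, with $B$ given by the corona theorem on $|z|<1+h/2$ and made real by averaging. All its unknowns are holomorphic on that disk and bounded by $h^{-C_0}/2$.

*Step 2: the plants.* Identify the $k_a$ with the diagonal entries of $K$. Let $\nu$ be a large fixed integer. The exponents $C$ below do not depend on $\nu$. We use three kinds of plants, with exogenous input $w$, controls $u_a$ and measurements $y_a$.

- Plants with $P_{22}=0$ and channels $h^{C_0}K_{aa}$, or $h^{-\nu}K_{ab}$ for $a\ne b$. They also force $K$ to be stable.
- For each affine equation $c_0+\sum c_ak_a=0$, a plant with all measurements equal to $w$ and performance output $h^{-\nu}(c_0w+\sum c_au_a)$.
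- For each equation $k_ak_b=k_e$, a plant with $y_a=y_e=w$, $y_b=\phi u_a$, all other measurements zero, and performance output $h^{-\nu}(u_b-\phi u_e)$. Here $\phi=1/(s+1)=(1-z)/2$.

For diagonal $K$, the channels of the last two kinds are the residuals of the equations, multiplied by $h^{-\nu}$ or $h^{-\nu}\phi$. Also $(P_{22}K)^2=0$. Taylor polynomials of the solution in Step 1 therefore give a controller satisfying assertion 1 with $\rho=h^{\nu+1}$.

*Step 3: the lower bound.* Let $K$ have order $k$ and satisfy the hypothesis of assertion 2. Its diagonal entries are at most $2h^{-C_0}$ and its other entries are at most $2h^\nu$. On $|z|\le\varrho$ we have $|\phi|\ge h/2$. So its diagonal defines rational vectors $Q,B$ that satisfy (14) on this disk up to errors $h^{\nu-C}$. In particular, $h^C\le|Q|\le h^{-C}$ there.

The corona theorem gives a holomorphic $Z$ with $\nabla\Pi(Q)\cdot Z=1$ and $|Z|\le h^{-C}$. For $|t|\le1$,
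$$\Pi(Q+tZ)=\Pi(Q)+t+O(h^{-C}|t|^2).$$
For large $\nu$, Rouché's theorem gives a unique root $t(z)=O(h^{\nu-C})$, which is holomorphic in $z$. Thus $\hat Q=Q+tZ$ is zero-free, satisfies $\Pi(\hat Q)=0$, and differs from $Q$ by at most $h^{\nu-C}$.

Lift $[\hat Q]$ through the covering, so that $[\hat Q(\varrho z)]=[Y(\omega(z))]$ with $\omega:\mathbb D\to\mathbb D$. The prescribed Taylor coefficients of $Q$ allow us to take $\omega(0)=O(h^2)$ and $\omega'(0)=1-2h+O(h^2)$. Compose with a disk automorphism that moves $\omega(0)$ to $0$, and apply Landau's theorem. We get $r_0=1-2\sqrt h+O(h)$, and the image of $|z|<r_0$ under $\omega$ has hyperbolic area at least $ch^{-1/2}$.

The hyperbolic and Fubini–Study metrics on $\mathcal C$ are comparable. So $[\hat Q]$ has Fubini–Study area at least $ch^{-1/2}$ over $|z|<\varrho r_0$, counted with multiplicity. The area density is $|\hat Q\wedge\hat Q'|^2/|\hat Q|^4$. By Cauchy's estimates, replacing $\hat Q$ by $Q$ changes it by at most $h^{\nu-C}$ on that disk.

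But $[Q]$ is a rational curve of degree at most $k+2$, so its total area is at most $\pi(k+2)$. Hence $k\ge ch^{-1/2}=c\rho^{-1/(2\nu+2)}$. ■

## 6 Conclusion

For a fixed number of single-loop plants with channels of fixed dimensions, achievable multidisk specifications can be met within a factor $1+\varepsilon$ at an order polynomial in the plant order, in $1/\varepsilon$, and in the number of digits of the relative stability margin. Simultaneous stabilization and design with a stable controller are included. For multivariable plants, an order exponential in that number of digits can be unavoidable.

The upper bound is an existence result, and it does not imply that a local method finds the controller. We have not optimized the exponent, and the bound is not claimed to be polynomial in $N$. The best exponent, and the smallest number of loops for which Theorem 5.3 holds, remain open.
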